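\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Int}{int}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Proper efficiency and scalarization in multi-objective optimization: A correction with an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit the main theorem of a 2019 preprint of Zamani and Soleimani-damaneh, which asserts that a scalarizing function with uniformly positive subgradients produces only properly efficient solutions. We show that the theorem is false as stated, even for a smooth convex scalarizing function. We then prove a corrected version with one additional condition, a bound on the ratios between the components of the subgradients. This condition is necessary and sufficient for the conclusion to hold with a prescribed trade-off constant. The proof is short and self-contained. All four scalarization methods to which the original theorem was applied are recovered.
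\end{abstract}

\section{Introduction}

Let $X$ be a non-empty set and let $f:X\to\R^p$, where $p\geq2$. We study the multi-objective problem
\begin{equation}\label{MO}
\min\ f(x)\quad \text{s.t. } x\in X,
\end{equation}
together with its scalarization
\begin{equation}\label{Sc}
\min\ g(f(x))\quad \text{s.t. } x\in X,
\end{equation}
in which $g$ is a real function on a set $Y\supseteq f(X)$. A feasible point is efficient if no other feasible point is better in one objective and at least as good in all the others. It is properly efficient if, moreover, its trade-offs are bounded.

Geoffrion \cite{Geo} proved that the solutions of \eqref{Sc} are properly efficient when $g$ is linear with positive coefficients. Similar results are known for several nonlinear functions \cite{Gear,Kal,Kas}; see Weidner \cite{Wei} for the role of monotonicity. Zamani and Soleimani-damaneh \cite[Theorem 3.1]{ZS} proposed the following common generalization.\footnote{All statements about \cite{ZS} refer to the arXiv version of July 2019. We have not seen the text of the later journal version, which may differ.}

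\begin{quote}
\textbf{Claim.} If $Y$ is closed and convex and $g$ is subdifferential-positive on $Y$ (Definition \ref{D}), then all optimal solutions of \eqref{Sc} are properly efficient for \eqref{MO}.
\end{quote}

The Claim cannot be proved in this generality, because it is false (Example \ref{E1}). Its hypotheses imply efficiency, and in general nothing more (Example \ref{E2}). Our main result, Theorem \ref{T1}, keeps these hypotheses and determines exactly what must be added to obtain proper efficiency with a trade-off constant independent of the problem. Theorem \ref{T2} shows that, for locally Lipschitz $g$, the Claim can fail only when \eqref{MO} has no properly efficient solution at all.

The argument in \cite{ZS} uses the equivalence of Geoffrion's definition with Benson's \cite{Ben}, an approximate mean value theorem, and a doubly indexed sequence of subgradients. The proof below works directly with Geoffrion's definition and quotes no theorem of nonsmooth analysis. It consists of one minimization over a compact set and one estimate, and it yields the best constant.

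The ingredients have known origins. Lemma \ref{L} is a weak form of the mean value inequalities of Zagrodny \cite{Zag} and of Clarke and Ledyaev \cite{CL}, and the penalization by which we prove it is a standard device in that subject. Subgradient criteria for monotonicity, such as \eqref{mon}, appear in Clarke, Stern and Wolenski \cite{CSW}. The estimate \eqref{est} adapts Geoffrion's computation for weighted sums. The use of one properly efficient solution to control distant points, in Theorem \ref{T2}, is taken from \cite[Lemma 4.2]{ZS}.

Section \ref{Sn} fixes the notation. The counterexamples and the corrected theorem are in Section \ref{Ss}. Section \ref{St} records the consequences for transformations of the objectives, and Section \ref{Sco} concludes.

\section{Terminology and notation}\label{Sn}

We write $e=(1,\dots,1)$, and $e^1,\dots,e^p$ for the standard basis of $\R^p$. The relations $\leqq$ and $<$ between vectors hold componentwise. The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is the maximum norm. For $d\in\R^p$, the vectors $d^+$ and $d^-$ have components $\max\{d_i,0\}$ and $\max\{-d_i,0\}$, so that $d=d^+-d^-$.

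Let $g:\R^p\to\R\cup\{+\infty\}$ be finite at $y$. Its regular subdifferential $\hat\partial g(y)$ consists of the vectors $\xi$ with
\[
g(z)\geq g(y)+\langle\xi,z-y\rangle+o(|z-y|)\qquad\text{as } z\to y.
\]
If $g(y)=+\infty$, then $\hat\partial g(y)$ is empty. A function given on $Y\subseteq\R^p$ is extended by $+\infty$ outside $Y$, as in \cite{ZS}. When $Y$ is closed, this preserves lower semi-continuity.

\begin{definition}[\cite{Geo}]
An efficient point $\bar x\in X$ is \emph{properly efficient with constant} $M>0$ if, whenever $x\in X$ and $f_i(x)<f_i(\bar x)$, some index $j$ satisfies
\[
f_i(\bar x)-f_i(x)\leq M\big(f_j(x)-f_j(\bar x)\big).
\]
It is \emph{properly efficient} if this holds for some $M>0$.
\end{definition}

Comparing the largest gain with the largest loss, we see that $\bar x\in X$ is properly efficient with constant $M$ if and only if
\begin{equation}\label{G}
\|d^-\|\leq M\|d^+\|\qquad\text{for all } d\in f(X)-f(\bar x).
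\end{equation}
Note that \eqref{G} includes efficiency, since $d^+=0$ forces $d=0$.

\section{Scalarization and proper efficiency: The missing condition}\label{Ss}

\begin{definition}[\cite{ZS}]\label{D}
A lower semi-continuous function $g:Y\to\R$ on a closed set $Y\subseteq\R^p$ is \emph{subdifferential-positive on} $Y$ if there is a vector $\epsilon>0$ such that $\xi\geqq\epsilon$ for all $y\in Y$ and all $\xi\in\hat\partial g(y)$.
\end{definition}

For instance, a lower semi-continuous $g:\R^p\to\R$ has this property, with $\epsilon=e$, if $g-\langle e,\cdot\rangle$ is nondecreasing in each variable. Indeed, for $\xi\in\hat\partial g(y)$ and $t\downarrow0$ we then have $-t\geq g(y-te^i)-g(y)\geq-t\xi_i+o(t)$.

The next example refutes the Claim in two different ways.

\begin{example}\label{E1}
Let $\psi:\R\to\R$ be continuous and nondecreasing, let $X\subseteq\R$ and $Y=\R^2$, and put
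\[
f(x)=\big(-x-\psi(x),\ x\big),\qquad g(y)=y_1+y_2+\psi(y_2).
\]
Then $g$ is subdifferential-positive on $Y$. Since $g\circ f=0$, every $\bar x\in X$ solves \eqref{Sc}. Passing from $\bar x$ to $x>\bar x$ improves $f_1$ and worsens $f_2$, with trade-off
\[
\frac{f_1(\bar x)-f_1(x)}{f_2(x)-f_2(\bar x)}=1+\frac{\psi(x)-\psi(\bar x)}{x-\bar x}.
\]
\begin{enumerate}[(a)]
\item Take $\psi=\exp$ and $X=\R$. The trade-off is unbounded as $x\to+\infty$, so no point is properly efficient. Here $g$ is smooth and convex, with $\nabla g\geqq e$. Hence the differentiable version of the Claim, \cite[Corollary 3.1]{ZS}, fails too.
\item Take $\psi(x)=\sqrt[3]{x}$ and $X=[0,1]$. At $\bar x=0$ the trade-off is $1+x^{-2/3}$, so $0$ is not properly efficient. Here $f(X)$ is compact, and the point $1$ is properly efficient with constant $1$.
\end{enumerate}
\end{example}

\begin{remark}
The gap in \cite{ZS} is in the last step of the proof. That step assumes that $\langle\xi_\nu,u_\nu\rangle$ is eventually negative whenever $\xi_\nu\geqq\epsilon$ and the unit vectors $u_\nu$ converge to a point of $-\R^p_+$. This fails for $\xi_\nu=(1,\nu)$ and $u_\nu=(-\nu,1)/\sqrt{1+\nu^2}$.
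\end{remark}

The corrected theorem needs one lemma.

\begin{lemma}\label{L}
Let $g:\R^p\to\R\cup\{+\infty\}$ be lower semi-continuous and finite at $b$. Let $a\neq b$, let $U$ be an open set containing the segment $S=[a,b]$, and let $\gamma\in\R$. If $\langle\xi,b-a\rangle\geq\gamma$ for all $z\in U$ and $\xi\in\hat\partial g(z)$, then $g(a)\leq g(b)-\gamma$.
\end{lemma}

\begin{proof}
It suffices to prove the conclusion for every number smaller than $\gamma$, so we may assume that the inequality in the hypothesis is strict. After subtracting a linear function from $g$, we may also assume that $\gamma=0$.

Take a compact neighbourhood $K\subseteq U$ of $S$. For $k=1,2,\dots$, let $(z_k,s_k)$ minimize $g(z)+k|z-s|^2$ over $K\times S$. Comparison with $(b,b)$ gives
\[
g(z_k)+k|z_k-s_k|^2\leq g(b).
\]
As $g$ is bounded below on $K$, we get $z_k-s_k\to0$. For large $k$, therefore, $z_k\in\Int(K)$, and minimality in $z$ shows that $\xi_k:=2k(s_k-z_k)$ belongs to $\hat\partial g(z_k)$. If $s_k\neq a$, then $s_k$ can move within $S$ in the direction $a-b$, and minimality in $s$ gives $\langle\xi_k,a-b\rangle\geq0$, contrary to the hypothesis. So $s_k=a$ for large $k$. Hence $z_k\to a$, and $g(a)\leq\liminf_k g(z_k)\leq g(b)$.
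\end{proof}

If $g$ is subdifferential-positive on $Y$, the lemma with $U=\R^p$ gives
\begin{equation}\label{mon}
g(y-h)\leq g(y)-\langle\epsilon,h\rangle\qquad\text{for all } y\in Y,\ h\in\R^p_+.
\end{equation}
In particular $Y-\R^p_+\subseteq Y$, and so $Y-te\subseteq\Int(Y)$ for every $t>0$.

We now come to the main result.

\begin{theorem}\label{T1}
Let $Y$ be closed and convex, let $g$ be subdifferential-positive on $Y$, and let $M>0$. The following statements are equivalent.
\begin{enumerate}[(i)]
\item $\sum_{j\neq i}\xi_j\leq M\xi_i$ for all $y\in\Int(Y)$, all $\xi\in\hat\partial g(y)$ and all $i$.
\item For every problem \eqref{MO} with $f(X)\subseteq Y$, all optimal solutions of \eqref{Sc} are properly efficient with constant $M$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Suppose that $\bar x\in X$ violates \eqref{G}, so that $\eta:=\|d^-\|-M\|d^+\|>0$ for some $d=f(x)-f(\bar x)$. Choose $i$ with $d_i=-\|d^-\|$. Every regular subgradient $\xi$ at a point of $\Int(Y)$ satisfies
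\begin{equation}\label{est}
\langle\xi,-d\rangle\geq\xi_i\|d^-\|-\sum_{j\neq i}\xi_j\|d^+\|\geq\xi_i\eta\geq\epsilon_i\eta.
\end{equation}
For $t>0$, the segment $[f(x),f(\bar x)]-te$ lies in $\Int(Y)$. By Lemma \ref{L} and \eqref{mon},
\[
g(f(x)-te)\leq g(f(\bar x)-te)-\epsilon_i\eta\leq g(f(\bar x))-\epsilon_i\eta.
\]
Letting $t\downarrow0$ and using lower semi-continuity, we obtain $g(f(x))<g(f(\bar x))$. Thus $\bar x$ does not solve \eqref{Sc}.

(ii)$\Rightarrow$(i). Suppose that $\sum_{j\neq i}\xi_j>s\xi_i$ for some $y\in\Int(Y)$, $\xi\in\hat\partial g(y)$, index $i$ and $s>M$. The vector $v=e-(1+s)e^i$ satisfies $\langle\xi,v\rangle>0$. So $y+tv\in Y$ and $g(y+tv)>g(y)$ for some small $t>0$. Let $X=\{y,y+tv\}$ and let $f$ be the identity. Then $y$ solves \eqref{Sc}, but $d=tv$ violates \eqref{G}, since $\|d^-\|=st$ and $\|d^+\|=t$.
\end{proof}

\begin{corollary}
The Claim holds if $g$ is Lipschitz on $Y$. If $L>0$ is a Lipschitz constant for the maximum norm, one may take $M=L/\min_i\epsilon_i$.
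\end{corollary}

\begin{proof}
For $y\in\Int(Y)$ and small $t>0$ we have $g(y+te)-g(y)\leq Lt$. Hence $\langle\xi,e\rangle\leq L\leq M\xi_i$ for all $\xi\in\hat\partial g(y)$ and all $i$, which gives (i).
\end{proof}

Without condition (i), inequality \eqref{mon} still shows that every solution of \eqref{Sc} is efficient. The following example shows that this conclusion cannot be strengthened.

\begin{example}\label{E2}
Take any problem \eqref{MO} with $m:=\inf_{x\in X}\langle e,f(x)\rangle>-\infty$, and any efficient point $\bar x$. Put $\kappa=\langle e,f(\bar x)\rangle-m\geq0$ and
\[
g(y)=\begin{cases}\langle e,y\rangle, & y\leqq f(\bar x),\\ \langle e,y\rangle+\kappa, & \text{otherwise.}\end{cases}
\]
By the observation after Definition \ref{D}, $g$ is subdifferential-positive on $\R^p$. If $f(x)\neq f(\bar x)$, efficiency puts $f(x)$ in the second case, so $g(f(x))\geq m+\kappa=g(f(\bar x))$. Therefore $\bar x$ solves \eqref{Sc}.
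\end{example}

If the constant may depend on the problem and on the solution, local regularity of $g$ can replace condition (i).

\begin{theorem}\label{T2}
Let $Y\supseteq f(X)$ be closed, let $\bar x$ solve \eqref{Sc}, and assume one of the following:
\begin{enumerate}[(a)]
\item $g$ is subdifferential-positive and locally Lipschitz on $Y$;
\item $Y$ is convex, and $g$ is the restriction of a continuously differentiable function on a neighbourhood of $Y$, with $\nabla g>0$ on $Y$.
\end{enumerate}
If \eqref{MO} has at least one properly efficient solution, or if $f(X)$ is bounded below, then $\bar x$ is properly efficient.
\end{theorem}

\begin{proof}
Let $\hat y$ be the image of a properly efficient solution, or a lower bound of $f(X)$. In both cases there is $N>0$ with $\|(y-\hat y)^-\|\leq N\|(y-\hat y)^+\|$ for all $y\in f(X)$. Put $\bar y=f(\bar x)$, $r=\|\bar y-\hat y\|$ and $R=(N+1)(r+1)$. The maps $y\mapsto\|y^\pm\|$ are $1$-Lipschitz, so each $d\in f(X)-\bar y$ satisfies
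\[
\|d^-\|\leq N(\|d^+\|+r)+r\leq R\max\{1,\|d^+\|\}.
\]
If $\|d^+\|\geq1$, this gives $\|d^-\|\leq R\|d^+\|$. Otherwise $\bar y+d$ lies in the compact set $B=\{y\in Y:\|y-\bar y\|\leq R\}$.

In case (a), let $L$ be a Lipschitz constant of $g$ on $B$. Going from $\bar y$ to $\bar y+d$ through $\bar y-d^-\in B$ and using \eqref{mon}, we get
\[
0\leq g(\bar y+d)-g(\bar y)\leq L\|d^+\|-\langle\epsilon,d^-\rangle.
\]
In case (b), choose a vector $\epsilon>0$ and a number $L$ with $\nabla g\geqq\epsilon$ and $\langle\nabla g,e\rangle\leq L$ on $B$. The same inequality then follows from the classical mean value theorem. Hence \eqref{G} holds with $M=\max\{R,\,L/\min_i\epsilon_i\}$.
\end{proof}

By Example \ref{E1}(a), the assumption on \eqref{MO} cannot be dropped. By Example \ref{E1}(b), local Lipschitz continuity cannot be weakened to continuity.

The four applications of the Claim given in \cite{ZS} remain valid: each method below produces only properly efficient solutions. Throughout, $\lambda>0$ is a weight vector. Where they occur, $y^I$ is the ideal point, with finite components $y^I_i=\inf_X f_i$, and $y^U<y^I$.

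\begin{itemize}
\item \textbf{Weighted sum method} \cite{Geo}. For $g(y)=\langle\lambda,y\rangle$ on $\R^p$, the only subgradient is $\lambda$. Theorem \ref{T1} applies with $M=\max_i\sum_{j\neq i}\lambda_j/\lambda_i$.

\item \textbf{Compromise programming} \cite{Gear}. Let $g(y)=\big(\sum_i\lambda_i(y_i-y_i^U)^\rho\big)^{1/\rho}$, with $\rho>1$, on $Y=y^I+\R^p_+$. This formula defines a smooth function with positive gradient on $\{y:y>y^U\}$, and $f(X)$ is bounded below. Theorem \ref{T2}(b) applies.

\item \textbf{Conic scalarization method} \cite{Kas}. Let $g(y)=\langle\lambda,y-w\rangle+\alpha\sum_i|y_i-w_i|$ on $\R^p$, where $w\in\R^p$ and $0\leq\alpha<\min_i\lambda_i$. Its subgradients satisfy $|\xi_i-\lambda_i|\leq\alpha$. Theorem \ref{T1} applies with $M=\max_i\sum_{j\neq i}(\lambda_j+\alpha)/(\lambda_i-\alpha)$.

\item \textbf{Modified weighted Tchebycheff method} \cite{Kal}, in the form used in \cite{ZS}. Let $g(y)=\max_i\lambda_i(y_i-y_i^U)+\alpha\langle e,y-y^U\rangle$ on $\R^p$, with $\alpha>0$. Its subgradients have components $\alpha+\theta_i\lambda_i$, where $\theta\geqq0$ and $\sum_i\theta_i=1$. Theorem \ref{T1} applies with $M=p-1+\max_i\lambda_i/\alpha$.
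\end{itemize}

\section{Proper efficiency and transformation}\label{St}

Given $\phi:Y\to\R^q$ with $f(X)\subseteq Y$, consider the transformed problem
\begin{equation}\label{Tr}
\min\ \phi(f(x))\quad\text{s.t. } x\in X.
\end{equation}
Lemma 4.1 of \cite{ZS} asserts that properly efficient solutions of \eqref{Tr} are properly efficient for \eqref{MO} when $Y$ is closed and convex and all components of $\phi$ are subdifferential-positive. Example \ref{E1} with $\phi=(g,g)$ refutes this too: $\phi\circ f$ is constant, so every feasible point is properly efficient for \eqref{Tr}. The same correction works here.

\begin{corollary}
Let $Y\supseteq f(X)$ be closed and convex. Suppose that every component of $\phi$ is subdifferential-positive on $Y$ and satisfies condition (i) of Theorem \ref{T1} with the same $M$. Then every efficient solution of \eqref{Tr} is properly efficient for \eqref{MO} with constant $M$.
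\end{corollary}

\begin{proof}
If $d=f(x)-f(\bar x)$ violates \eqref{G}, the proof of Theorem \ref{T1} gives $\phi_k(f(x))<\phi_k(f(\bar x))$ for every $k$. So $\bar x$ is not efficient for \eqref{Tr}.
\end{proof}

\begin{remark}
Theorem 4.1 of \cite{ZS} is deduced from the lemma just discussed. It concerns bijections $\phi:Y_1\to Y_2$ between non-empty closed convex subsets of $\R^p$ such that all components of $\phi$ and $\phi^{-1}$ are subdifferential-positive. That theorem holds vacuously, as no such map exists for $p\geq2$. Indeed, for $y\in Y_1$, inequality \eqref{mon} gives $y-e^1\in Y_1$ and $\phi(y-e^1)<\phi(y)$. Applied to $\phi^{-1}$, it then gives $y-e^1<y$, which is false in the second component. For componentwise transformations that do preserve proper efficiency, see Neussel and Stein \cite{NS}.
\end{remark}

\section{Conclusion}\label{Sco}

A positive lower bound on the subgradients of a scalarizing function ensures efficiency, but it does not ensure proper efficiency. Given such a bound, the trade-offs are uniformly bounded exactly when the components of the subgradients are uniformly comparable in the interior of the domain. This corrected form of the theorem of \cite{ZS} has an elementary proof and, together with its local variant, covers the four methods that the theorem was meant to unify.

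\end{document}
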